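# THE RIEMANNIAN NEWTON METHOD FOR THE MULTIVARIATE EIGENVALUE PROBLEM: CYCLES, UNIVERSALITY, AND HARDNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric Rayleigh quotient iteration that fails to converge can only approach an unstable alternation between two directions. We ask what its generalization to the multivariate eigenvalue problem with $m$ blocks, the exact and undamped Riemannian Newton method of L.-H. Zhang, can do when it fails to converge. With two blocks, not both of size one, it has attracting cycles of any prescribed period on open sets of matrices. For block sizes $n-1$ and $1$, its probability of convergence from a random start can be exponentially small in $n$. With three sufficiently large blocks it is universal: any smooth map of a ball into its interior is approximated, to any accuracy and for an open set of matrices, by an iterate of the method on a trapping region. With four blocks, deciding whether it converges for a given integer matrix and rational starting point is PSPACE-hard.

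**Key words.** multivariate eigenvalue problem, Riemannian Newton method, Rayleigh quotient iteration, global convergence, universal dynamics, PSPACE

**AMS subject classifications.** 65F15, 65K05, 37N30, 68Q17

## 1. Introduction

Let a symmetric matrix $A\in\mathbb R^{n\times n}$ be split into blocks according to a partition $\mathcal P_m=\{n_1,\dots,n_m\}$ of $n$, and let $\mathcal M=\prod_{i=1}^m S^{n_i-1}$. For $x=(x_1,\dots,x_m)\in\mathcal M$ put
$$\lambda_i(x)=x_i^\top(Ax)_i,\qquad \Lambda(x)=\operatorname{diag}\{\lambda_i(x)I\},\qquad P_x=\operatorname{diag}\{I-x_ix_i^\top\}.$$
The multivariate eigenvalue problem (MEP) asks for the points with $Ax=\Lambda(x)x$. They are the critical points of $r(x)=x^\top Ax$ on $\mathcal M$, and they arise in canonical correlation analysis [7].

Zhang [15] proposed to find them by the Riemannian Newton method [1]. One step solves
$$P_x(A-\Lambda(x))N=-(A-\Lambda(x))x,\qquad P_xN=N, \tag{1.1}$$
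and normalizes each block of $x+N$. We denote the result by $F_A(x)$. This map is defined and smooth wherever the Riemannian Hessian of $r$ is invertible.

For $m=1$ the method is the Rayleigh quotient iteration (RQI). By the theorem of Parlett and Kahan [12], a nonconvergent RQI approaches the bisectors of two eigenvectors. Batterson and Smillie proved that almost every orbit converges [2], and that this fails for nonsymmetric matrices [3].

For $m>1$, Zhang proved quadratic convergence near a solution with invertible Hessian [15, Theorem 3.3]. He observed that neither the residual nor $r$ is monotone, yet an inexact version converged in more than 98% of the random trials in [15, Table 3.1]. The later work known to us treats the local convergence of related iterations [10, 11] or adds a globalization strategy [4].

In this paper we ask which dynamical systems can occur inside $F_A$. The answer is essentially all of them, as soon as $m=3$.

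- Two blocks already give robust attracting cycles, which can capture all but an exponentially small fraction of $\mathcal M$ (Theorems 3.1 and 3.2).
- With three large blocks, an iterate of $F_A$ approximates any given smooth map of a ball into its interior, on a full-dimensional trapping region (Theorem 4.4).
- With four blocks, predicting convergence is PSPACE-hard (Theorem 5.1).

The point is that $m$ stays fixed. A step of (1.1) is nonlinear only through a few scalars per block, whereas the simulated system may have any dimension. We turn Newton's method into a shift register and let all the arithmetic share one quadratic form, at different times.

Some ingredients are borrowed. Attracting cycles of the scalar Newton method are classical [9, 13]. Universality through rescaled iterates follows the viewpoint of Turaev [14]. Our time schedule is a $B_4$-set in the sense of additive number theory [5]. PSPACE-hardness of trajectory prediction is known for the simplex method [8] and for online gradient descent [6]. We know of no such result for a Rayleigh quotient iteration.

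Section 2 relates $F_A$ to the Euclidean Newton method. Sections 3, 4, and 5 treat two, three, and four blocks, and section 6 contains concluding remarks.

## 2. Preliminaries

Scaling $A$ by a positive number or adding a multiple of $I$ does not change $F_A$. All matrices below can therefore be taken positive definite.

A cycle of period $p$ is *attracting* if the derivative of $F_A^p$ there has spectral radius less than one. Such a cycle persists under small changes of $A$, and any given compact subset of its basin remains in the basin.

For a polynomial $\phi$ on $\mathbb R^{\bar n}$, write $\mathcal N_\phi(z)=z-\nabla^2\phi(z)^{-1}\nabla\phi(z)$. Let $V_i\in\mathbb R^{(n_i-1)\times\bar n}$ be the block rows of a matrix $V$ of full column rank. We say that $\phi$ is *admissible* for $\mathcal P_m$ if, for some such $V$,
$$\phi(z)=\Psi\bigl(z,q_2(z),\dots,q_m(z)\bigr),\qquad q_i(z)=\|V_iz\|^2-\|V_1z\|^2, \tag{2.1}$$
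where $\Psi$ is a polynomial of degree at most two.

Arbitrary quadratic forms $q_i(z)=z^\top C_iz$ are allowed if the blocks have size at least $m\bar n+1$. Indeed, let $V_1$ be the stack of $I$ and the matrices $(C_i-I)/2$, $2\le i\le m$. Obtain $V_i$ from it by replacing $(C_i-I)/2$ with $(C_i+I)/2$. Larger blocks are padded with zero rows. Further blocks can be added by setting $V_i=0$ and letting $\Psi$ ignore them.

Complete $V$ to a nonsingular matrix $[V\ W]$. For $\epsilon>0$, introduce local coordinates $(z,v)$ on $\mathcal M$ by
$$x_i=(\rho_i,\epsilon y_i),\qquad \rho_i=(1-\epsilon^2\|y_i\|^2)^{1/2},\qquad y=Vz+Wv. \tag{2.2}$$

**Lemma 2.1.** *Let $\phi$ be admissible. There are symmetric matrices $A_\epsilon$ such that the expression $F_\epsilon(z,v)$ of $F_{A_\epsilon}$ in the coordinates (2.2) extends analytically in $(\epsilon,z,v)$ to a neighborhood of every point $(0,z,0)$ with $\nabla^2\phi(z)$ nonsingular. The map $F_0$ takes values in $\{v=0\}$, and*
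$$F_0(z,0)=(\mathcal N_\phi(z),0).$$
*At a nondegenerate critical point $z$ of $\phi$, one has $DF_0(z,0)=0$.*

*Proof.* The quantities $\rho_1$, $z$, $v$, and
$$\tilde q_i=\frac{2(\rho_1-\rho_i)}{\epsilon^2}=\frac{2(\|y_i\|^2-\|y_1\|^2)}{\rho_1+\rho_i}$$
are linear functions of $x$. Hence
$$f=\tilde f_\epsilon+\frac{\|v\|^2}{2\epsilon},\qquad \tilde f_\epsilon=\rho_1^2\,\Psi(z/\rho_1,\tilde q_2/\rho_1,\dots,\tilde q_m/\rho_1),$$
is a quadratic form $x^\top A_\epsilon x$. The function $\tilde f_\epsilon(z,v)$ is analytic at $\epsilon=0$, and $\tilde f_0(z,0)=\phi(z)$.

In the coordinates $y_i$, the $i$th sphere has the metric $\epsilon^2\Gamma_i$, where $\Gamma_i=I+\epsilon^2y_iy_i^\top/\rho_i^2$. The Hessian of a linear function on a unit sphere is minus that function times the metric. The step (1.1) therefore reads
$$\bigl(\nabla^2f-\epsilon^2\operatorname{diag}\{(y_i^\top\nabla_{y_i}f)\Gamma_i\}\bigr)\Delta=-\nabla f,\qquad y_i^+=\frac{y_i+\Delta_i}{(1+\epsilon^2\Delta_i^\top\Gamma_i\Delta_i)^{1/2}}. \tag{2.3}$$

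Pass to $(z,v)$ and multiply the $v$-rows of the linear system by $\epsilon$. All coefficients are then analytic at $\epsilon=0$. There the system becomes the Euclidean Newton equation for
$$\nabla_z\tilde f_0(z,v)=0,\qquad v=0.$$
At $v=0$ its matrix is block triangular, with diagonal blocks $\nabla^2\phi(z)$ and $I$. All the assertions follow. □

## 3. Attracting cycles with two blocks

### 3.1. Cycles of every period

**Theorem 3.1.** *Let $m\ge2$, $n>m$, and $p\ge2$. For every partition $\mathcal P_m$ there is a nonempty open set of symmetric matrices $A$ for which $F_A$ has an attracting cycle of least period $p$.*

*Proof.* Renumber the blocks so that $n_2\ge2$. Take $\bar n=1$, $V_2=e_1$, and all other $V_i=0$. Then $q_2=z^2$, so every quartic is admissible. Let $\phi'(z)=z^3-\nu z+1$ with $0\le\nu\le2^{1/3}$. Then
$$\mathcal N_\phi(z)=\frac{2z^3-1}{3z^2-\nu},\qquad \mathcal N_\phi'(z)=\frac{6z\,\phi'(z)}{\phi''(z)^2}.$$
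Since $\phi'>0$ on $[0,\infty)$, the map $\mathcal N_\phi$ sends $(\sqrt{\nu/3},\infty)$ increasingly onto $\mathbb R$. Its inverse $\psi_\nu$ is continuous in $\nu$ and satisfies $\psi_\nu(z)>z$ and $\psi_\nu(0)=2^{-1/3}$.

Thus $\nu\,\psi_\nu^{p-1}(0)$ vanishes at $\nu=0$ and is at least $1$ at $\nu=2^{1/3}$. Choose $\nu$ where it equals $1$. As $\mathcal N_\phi(0)=1/\nu$, the point $0$ has least period $p$ and multiplier zero. By Lemma 2.1, $DF_0^p(0,0)$ is nilpotent. The cycle persists for small $\epsilon>0$, and then for all $A$ near $A_\epsilon$. □

### 3.2. The probability of convergence

**Theorem 3.2.** *There is a constant $\vartheta\in(0,1)$ with the following property. For each $n\ge4$ and $\mathcal P_2=\{n-1,1\}$, there is a nonempty open set of symmetric matrices for which a uniformly random starting point is attracted to a cycle of period two with probability at least $1-2\vartheta^{\,n-3}$.*

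*Proof.* Take
$$A_{11}=\operatorname{diag}\{0,125,\kappa I^{[n-3]}\},\qquad A_{12}=(89,-27,0,\dots,0)^\top,\qquad A_{22}=0,$$
with $|\kappa|$ small. By the symmetry $x\mapsto-x$, assume $x=(y,1)$. The unnormalized iterate $\hat y$ is determined by
$$(A_{11}-\lambda_1I)\hat y+A_{12}=dy,\qquad y^\top\hat y=1, \tag{3.1}$$
with an unknown scalar $d$.

At $y=e_1$ we have $\lambda_1=89$, $d=0$, and $\hat y=e_1+\frac34e_2$. At $y=\frac45e_1+\frac35e_2$ we have $\lambda_1=100$ and $\hat y=\frac54e_1$. Both Hessians are invertible, so these two points form a cycle. Differentiating (3.1) at $e_1$ in a tangent direction $\dot y$ gives $\dot{\hat y}=-\frac34\dot y_2\,\hat y$. Hence $DF_A$ vanishes there.

First let $n=4$. Some neighborhood of $e_1$, independent of small $\kappa$, lies in the basin, and $\lambda_1>1$ along its orbits. At $y=e_3$,
$$\hat y=\bigl(89/\kappa,\ 27/(125-\kappa),\ 1\bigr)^\top .$$
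Fix $\kappa>0$ so small that the normalization of this vector lies in that neighborhood. The same then holds for all $y$ in a cap $\{y_1^2+y_2^2\le\delta,\ y_3>0\}$, for some $\delta\in(0,1)$.

For $n>4$, a rotation of the last $n-3$ coordinates reduces each orbit to this case. The Hessian acquires only the further eigenvalue $2(\kappa-\lambda_1)$. It is nonzero at almost every starting point, and at all later points of the orbits just described.

Finally, $y_1^2+y_2^2>\delta$ has probability $(1-\delta)^{(n-3)/2}$. Put $\vartheta=\sqrt{1-\delta}$, take a compact subset of the basin of measure at least $1-2\vartheta^{n-3}$, and perturb $A$. □

## 4. Universality with three blocks

### 4.1. Newton's method as a shift register

Let $S\in\mathbb R^{K\times K}$ be the shift $Su=(0,u_1,\dots,u_{K-1})^\top$, and let $Q$ be a quadratic form on $\mathbb R^K$ that does not involve $u_1$. For $z=(a,b,u,w)\in\mathbb R^2\times\mathbb R^K\times\mathbb R^K$, define
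$$\begin{aligned}c&=\tfrac14(1-a^2)+3b-3b^2-w^\top Su,\\ \phi&=\tfrac12c^2-\tfrac14a^2-3b-5b^2+w^\top u-w_1Q(u).\end{aligned}\tag{4.1}$$
This has the form (2.1) with two quadratic forms, namely $Q$ and the quadratic part of $c$. It is therefore admissible for three large blocks. We call $(a,b)$ the *clock* and $u$ the *register*.

Put $\alpha=\nabla c(z)^\top(z^+-z)$. The linearization of $c\nabla c$ is $c\nabla c(z^+)+\alpha\nabla c(z)$, where $c=c(z)$. Hence the Newton equation for $z^+=\mathcal N_\phi(z)$ is
$$(1+c)a^+=-\alpha a,\qquad (10+6c)b^+=3(c+\alpha-1)-6\alpha b, \tag{4.2}$$
$$u^+=cSu^++\alpha Su+\bigl(\nabla Q(u)^\top u^+-Q(u)\bigr)e_1, \tag{4.3}$$
$$w^+=cS^\top w^++\alpha S^\top w+w_1^+\nabla Q(u)+w_1\nabla Q(u^+-u). \tag{4.4}$$

**Lemma 4.1.** *At $z=(\pm1,0,u,0)$ the Hessian of $\phi$ is nonsingular, $c=0$, $\alpha=1$, and*
$$z^+=(\mp1,\,0,\,Su+R(u)e_1,\,0),\qquad R(u)=\nabla Q(u)^\top Su-Q(u).$$

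*Proof.* The first row of (4.4) gives $w_1^+=0$, and so $w^+=0$. By (4.2), $a^+=-\alpha a$ and $b^+=\frac3{10}(\alpha-1)$. The definition of $\alpha$ becomes
$$\alpha=\tfrac12(1+\alpha)+\tfrac9{10}(\alpha-1), \tag{4.5}$$
so $\alpha=1$. Now (4.3) determines $u^+$. The solution is unique, so the Hessian is nonsingular. □

### 4.2. Programming the register

A *program* is a recurrence
$$\sigma_i=\sum_{i-\ell\le j<k<i}\gamma_{ijk}\,\sigma_j\sigma_k, \tag{4.6}$$
whose coefficients are unchanged when a fixed $J$ is added to all three indices. Only products of two different earlier entries occur.

We assemble programs from *stages*. A stage is a run of consecutive instructions. Its input is the $d+2$ entries $(\theta,\theta',\xi)$ that precede it, and its output is its own last $d+2$ entries.

Let $g:\mathbb R^d\to\mathbb R^d$ be a polynomial map. When $\theta=\theta'=1$, the products $\theta\theta'$ and $\theta\sigma_j$ supply constants and copies. Thus some *computing stage* maps $(1,1,\xi)$ to $(1,1,g(\xi))$.

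A *resting stage* first writes $\zeta=\theta\theta'$, then writes $3\theta\theta'-\zeta\theta-\zeta\theta'$ twice, and finally writes $\theta\xi_1,\dots,\theta\xi_d$. It fixes $(1,1,\xi)$, and its first two outputs have zero differential there.

Let $\ell$ be the length of the computing stage plus $2(d+3)$. One period of our program consists of the computing stage followed by enough resting stages to make $J\ge100(\ell+2)$.

Instruction $i$ will be executed at time $\tau_i$. With $B=5J^4$, set
$$H=100B^4,\qquad K=(\ell+2)H,\qquad T=JH\ge100K,$$
$$\tau_i=(i-1)H+100(i+i^2B+i^3B^2+i^4B^3)\quad(1\le i\le J),\qquad \tau_{i+J}=\tau_i+T .$$
All $\tau_i$ are multiples of $100$, and $0<\tau_i-(i-1)H<H/4$. Write $\Sigma=\{\tau_i:i\in\mathbb Z\}$. Congruences between instruction indices are taken modulo $J$. The schedule has the following property.

**(S)** *If two sums of the same number, at most four, of the $\tau_i$ are equal, then their multisets of indices are congruent.*

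Indeed, represent the indices in $\{1,\dots,J\}$, reduce such a sum modulo $H$, and divide by $100$. The digits of the result in base $B$ are the first four power sums of the indices, and these determine the multiset.

It remains to choose $Q$. The monomial $Q=u_ju_k$ produces $R=u_{j-1}u_k+u_ju_{k-1}-u_ju_k$. If $X$ and $Y$ denote lowering the first and second index, the passage from $Q$ to $R$ is multiplication by $X+Y-1$. To control the additional terms we use the symmetric Laurent polynomial
$$E=1-\frac{X^6+Y^6-4(X^4+Y^4)+(3-X^2Y^2)(X^2+Y^2)}{4XY}=\sum E_{\mu\nu}X^\mu Y^\nu .$$
It has two useful properties:

- Apart from $E_{00}=1$, every term has $\mu$ and $\nu$ odd and distinct, with both in $[-1,5]$.
- The numerator equals $4XY$ on the line $X+Y=1$. Hence $E=(X+Y-1)G$, where $G$ is a Laurent polynomial with exponents in $[-1,4]$.

Define
$$Q(u)=\sum_{i=1}^J\sum_{j,k}\gamma_{ijk}\sum_{\mu,\nu}G_{\mu\nu}\,u_{\tau_i-\tau_j-\mu}\,u_{\tau_i-\tau_k-\nu}. \tag{4.7}$$
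All its indices lie in $[2,K]$.

At time $t$ we give cell $j$ of the register the *label* $t-j$, so that an entry keeps its label as it is shifted. Write $s_t$ for the entry with label $t$. Lemma 4.1 gives
$$s_t=\sum_{i=1}^J\sum_{j,k}\gamma_{ijk}\sum_{\mu,\nu}E_{\mu\nu}\,s_{t-\tau_i+\tau_j+\mu}\,s_{t-\tau_i+\tau_k+\nu}. \tag{4.8}$$

At time $0$, the labels in $\Sigma$ that are present in the register belong to resting stages. Give them their values for the input $(1,1,\xi)$, and set all other entries to zero. This defines an injective affine map $\iota(\xi)=(1,0,u,0)$.

**Lemma 4.2.** *On the orbit of $\iota(\xi)$, one has $s_t=0$ for $t\notin\Sigma$, and the values $\sigma_i=s_{\tau_i}$ satisfy (4.6). In particular, $\mathcal N_\phi^T\circ\iota=\iota\circ g$.*

*Proof.* We use induction on $t$. A term of (4.8) can be nonzero only if its two labels are some $\tau_{j'}$ and $\tau_{k'}$. Then $\mu-\nu$ is divisible by $100$, which forces $\mu=\nu=0$. Moreover, $\tau_j+\tau_{k'}=\tau_k+\tau_{j'}$.

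Since $j\not\equiv k$, property (S) gives $j'\equiv j$. Thus $t-\tau_i$ is a multiple of $T$, and the surviving terms are exactly those of (4.6). The clock returns to $(1,0)$ because $T$ is even. □

### 4.3. Stability of the simulation

We next show that errors transverse to $\iota(\mathbb R^d)$ disappear to first order within one period, however unstable $g$ may be.

**Lemma 4.3.** *Let $(\dot a,\dot b,\dot u,\dot w)$ evolve by the derivative of $\mathcal N_\phi$ along the orbit of $\iota(\xi)$, from an arbitrary value at time $1$. At time $T$ it is tangent to $\iota(\mathbb R^d)$.*

*Proof.* Differentiating (4.3) and (4.4) at $c=0$, $\alpha=1$, $w=0$ gives
$$\dot u^+=S\dot u+\dot c\,Su^++\dot\alpha\,Su+\bigl(\nabla Q(u)^\top(\dot u^+-\dot u)+\nabla Q(u^+)^\top\dot u\bigr)e_1, \tag{4.9}$$
$$\dot w^+=S^\top\dot w+\dot w_1^+\nabla Q(u)+\dot w_1\nabla Q(u^+-u). \tag{4.10}$$
Write $t\approx t'$ if $|t-t'|\le10$. Call a label *near* if it is $\approx$ an element of $\Sigma$, and *far* otherwise. Below, $(i,j,k)$ indexes a term of (4.7), with $j$ and $k$ in either order, and $\tau_h$ is the label of a nonzero entry of $u$ or $u^+$. The indices $i,j,k$ are pairwise incongruent.

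*Step 1: far entries of $\dot u$.* The terms of (4.9) containing $\dot c$ and $\dot\alpha$ affect only near labels. By (4.7), the last term creates an entry with label $t$ from entries with labels $t'<t$, where
$$t'\approx\tau_h+\tau_j-\tau_k,\qquad t\approx\tau_h+\tau_i-\tau_k .$$
Call this a *link*. If $h\equiv k$, both labels are near. Otherwise both are far, by (S). Hence a nonzero far entry is joined to an initial label $\le0$ by a chain of far links.

Two consecutive far links satisfy
$$\tau_h+\tau_i+\tau_{k'}=\tau_{h'}+\tau_{j'}+\tau_k .$$
Since $k\not\equiv h,i$, property (S) gives $k'\equiv k$ and $\{h',j'\}\equiv\{h,i\}$. Thus $k$ is constant modulo $J$ along the chain. Each link moves one of the other two residues forward, from $j$ to $i$, within the window $k-\ell,\dots,k+\ell$.

The label therefore advances by at most $2(\tau_{k+\ell}-\tau_{k-\ell})+20<4K$ in total. So $\dot u$ has no nonzero far entries at times $t\ge5K$.

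*Step 2: $\dot w$.* We use (4.10) only for $t\ge10K$. An entry of $\dot w$ moves toward the first cell and reaches it in fewer than $K$ steps. Thus, for $t\ge11K$, the value of $\dot w_1$ at time $t$ is a linear combination of its values at times $t'\in[t-K,t)$, where
$$t'\approx\tau_h+\tau_i-\tau_k,\qquad t\approx\tau_h+2\tau_i-\tau_j-\tau_k .$$
Two consecutive links of this kind satisfy
$$\tau_h+2\tau_i+\tau_{k'}=\tau_{h'}+\tau_{i'}+\tau_j+\tau_k .$$
By (S), $h'\equiv i'\equiv i$ and $\{h,k'\}\equiv\{j,k\}$.

A link with a predecessor therefore has $h\equiv i$, while a link with a successor has $h\not\equiv i$. No chain has three links. It follows that $\dot w_1=0$ for $t\ge13K$, and $\dot w=0$ for $t\ge14K$.

*Step 3: the clock.* Put $\delta=a\dot a$. Once $\dot w=\dot w^+=0$, differentiating (4.2) and the definitions of $c$ and $\alpha$ gives
$$\dot c=3\dot b-\tfrac12\delta,\qquad \dot\alpha=\tfrac12(3\delta+\delta^+)+3(\dot b^+-\dot b),$$
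$$\delta^+=\delta+\dot\alpha-\dot c,\qquad 10\dot b^+=3\dot c+3\dot\alpha-6\dot b .$$
The solution is
$$(\delta^+,\dot b^+)=-\tfrac32(\delta-2\dot b)\,(2,1).$$
This linear map has square zero. Hence $\dot a=\dot b=\dot c=\dot\alpha=0$ for $t\ge15K$.

*Step 4: near entries of $\dot u$.* From now on $\dot u$ obeys the linearization of (4.8). By the symmetry of $E$, each term links a label congruent to $\mu-\nu$ modulo $100$ to a new label congruent to $-\nu$.

If $(\mu,\nu)=(0,0)$ and the term is nonzero, both labels are near by Step 1, and so they lie in $\Sigma$. For all other $(\mu,\nu)$, the old label is even and outside $\Sigma$, and the new label is odd.

No nonzero entry is therefore created at an even label outside $\Sigma$. After $K$ steps no such entry remains, and then none is created at an odd label. For $t\ge17K$, the vector $\dot u$ is supported on $\Sigma$.

*Step 5: the constants.* As in Lemma 4.2, $\dot u$ now follows the linearization of (4.6), and only resting stages remain in the period. One complete resting stage annihilates $\dot\theta$ and $\dot\theta'$. Every later one has the variation $(0,0,0,\dot\xi)$, with the same $\dot\xi$. Since $T\ge100K$, only such stages occupy the register at time $T$. □

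### 4.4. The universality theorem

**Theorem 4.4.** *Let $D\subset\mathbb R^d$ be a closed ball, let $g:D\to\operatorname{int}D$ be smooth, and let $\delta>0$ and an integer $k\ge0$ be given. There are integers $n_0$ and $T$ with the following property.*

*For every partition with $m\ge3$ and $n_1,n_2,n_3\ge n_0$, there are a compact set $U\subset\mathcal M$ and a nonempty open set of positive definite matrices. The set $U$ is identified by a chart with $D\times D'$, where $D'$ is a closed ball about $0$ of dimension $n-m-d$. With $\pi:U\to D$ the projection, every matrix $A$ in the open set satisfies:*

1. *$F_A^T$ is defined on $U$ and maps $U$ into its interior.*
2. *The map $\pi\circ F_A^T-g\circ\pi$ has norm less than $\delta$ on $U$, and $C^k$ norm less than $\delta$ on $D\times\{0\}$.*
3. *The residual $\|Ax-\Lambda(x)x\|$ is bounded away from zero along all orbits starting in $U$.*

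*Proof.* By polynomial approximation in $C^k$, we may assume that $g$ is a polynomial. Construct $\phi$ as above and apply Lemma 2.1. Choose affine coordinates $(\xi,\eta)$ on the $(z,v)$-space in which $(\iota(\xi),0)$ becomes $(\xi,0)$.

By Lemma 4.2, $F_0^T(\xi,0)=(g(\xi),0)$. One step of $F_0$ removes any variation of $v$, so Lemma 4.3 shows that the $\eta$-component of $F_0^T$ is $O(\|\eta\|^2)$, uniformly for $\xi\in D$.

For a small ball $D'$, assertions 1 and 2 therefore hold for $F_0$. Also, on $U$ the coordinate $a$ of $F_0^t$ differs from $(-1)^t$ by less than $1/2$ for $0\le t\le T$. These conditions are open. They hold for some $A_\epsilon$, and then for all nearby matrices.

The compact set $\bigcup_{t=0}^{T-1}F_A^t(U)$ is forward invariant and lies in the domain of $F_A$. It contains no fixed point, because $a$ changes sign at each step. It therefore contains no solution of the MEP, which proves assertion 3. □

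## 5. Deciding convergence with four blocks

In section 4 the clock never stops. A fourth block allows the program to stop it and send the iteration to a solution.

**Theorem 5.1.** *Fix $m\ge4$. Given a partition $\mathcal P_m$, a positive definite integer matrix $A$, and a rational point $x^{(0)}\in\mathcal M$, it is PSPACE-hard to decide whether the exact iteration $x^{(t+1)}=F_A(x^{(t)})$ converges.*

*This remains true under the promise that every step is defined and that one of two cases occurs: the iteration converges at least quadratically to a solution with invertible Hessian, or its residual stays bounded away from zero.*

*Proof.* Given a Boolean circuit $C:\{0,1\}^d\to\{0,1\}^d$ and $\xi^0\in\{0,1\}^d$, it is PSPACE-hard to decide whether some iterate $C^k(\xi^0)$ has first bit $1$. To see this, let $C$ be the transition map of a space-bounded Turing machine. We reduce this problem to ours.

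*Step 1: the model.* Replace each NAND gate by $1-\sigma\sigma'$ to extend $C$ to a polynomial map. Let the computing stage do the following:

- form $\bar\xi_i=3\xi_i^2-2\xi_i^3$ for every $i$;
- write $\bar\xi_1$ in two consecutive positions $i_0$ and $i_0+1$, the *flags*;
- output $(1-\bar\xi_1)(1,1,C(\bar\xi))$.

At Boolean inputs all entries can be kept in $\{0,1\}$, and the output has zero derivative with respect to $\xi$. The numbers $J$, $K$, and $T$ are polynomial in the input size.

Add variables $u',w'\in\mathbb R^{2K}$, and put $j_1=100$ and $j_2=100+\tau_{i_0+1}-\tau_{i_0}$. In (4.1), add
$$-w'^\top Su'+\tfrac{283}{1024}(u'_{2K})^2\quad\text{to }c,\qquad w'^\top u'+w_1'u_{j_1}u_{j_2}-\tfrac{11}{64}(u'_{2K})^2\quad\text{to }\phi .$$
Only one further quadratic form, $u_{j_1}u_{j_2}$, is needed, so $\phi$ is admissible for four blocks.

Equations (4.2) and (4.3) keep their form, and (4.4) gains terms proportional to $w_1'$ and $w_1'^+$. The new equations are
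$$u'^+=cSu'^++\alpha Su'+(u_{j_1}u_{j_2}-u_{j_1}^+u_{j_2}-u_{j_1}u_{j_2}^+)e_1, \tag{5.1}$$
$$w'^+=cS^\top w'^++\alpha S^\top w'+\bigl(\tfrac{11}{32}u_{2K}'^+-\tfrac{283}{512}(cu_{2K}'^++\alpha u'_{2K})\bigr)e_{2K}. \tag{5.2}$$
Extend $\iota$ by $u'=w'=0$, and start at $\iota(\xi^0)$.

As long as the last two cells of $u'$ vanish, (5.2) gives $w'^+=0$, and Lemmas 4.1 and 4.2 apply as before. By (S), the input term of (5.1) vanishes unless the two flags occupy cells $j_2$ and $j_1$. At that moment it equals their product.

*Step 2: a period with $\xi_1=0$.* The flags vanish, so $u'=0$ throughout and $\iota(\xi)$ is mapped to $\iota(C(\xi))$.

Consider variations along this period. Step 1 of Lemma 4.3 is unchanged. The linearized input of (5.1) involves only labels
$$t'\approx\tau_h\pm(\tau_{i_0+1}-\tau_{i_0}),\qquad \sigma_h\ne0 .$$
By (S), such a label is near only if $h$ is a flag position. The flags are zero, so all these labels are far. Hence $\dot u'=0$ for $t\ge7K$ and, by (5.2), $\dot w'=0$ for $t\ge9K$.

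Steps 2–5 of Lemma 4.3 now apply, and every variation becomes tangent to $\iota(\mathbb R^d)$. A variation that is already tangent follows the linearized program and is annihilated by the computing stage. Consequently
$$DF_0^{2T}=0 \tag{5.3}$$
across any two consecutive periods of this kind.

*Step 3: the first period with $\xi_1=1$.* The computing stage outputs zero, so $u=0$ from time $2K$ of this period onward. Meanwhile a single entry $1$ travels along $u'$. When it reaches cell $2K-1$, the state has $a=\pm1$, $u'=e_{2K-1}$, and all other coordinates zero.

At the next step, (5.1) and (5.2) give $u'^+=\alpha e_{2K}$ and $w'^+=\frac{11}{32}\alpha e_{2K}$. The right side of (4.5) gains the term $-\frac{11}{32}\alpha$, so $\alpha=64/9$. The new state has
$$|a|=u'_{2K}=\tfrac{64}9,\qquad b=\tfrac{11}6,\qquad c=-3 .$$

At the following step $u'^+=0$, and (4.2) gives $a^+=\alpha a/2$ and $b^+=\frac32+\alpha$. The definition of $\alpha$ becomes
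$$\alpha=\tfrac12a^2\bigl(1-\tfrac\alpha2\bigr)-8\bigl(\alpha-\tfrac13\bigr)-\tfrac{283}{512}a^2=-\bigl(8+\tfrac14a^2\bigr)\alpha .$$
Thus $\alpha=0$, and the next state has $b=3/2$ and all other coordinates zero. Both steps have unique solutions.

On the $b$-axis, $\mathcal N_\phi$ is the scalar Newton map of
$$p(b)=18b^3-27b^2-\tfrac52b-\tfrac94 .$$
This cubic is increasing and convex on $[3/2,2]$, with $p(3/2)=-6$ and $p'(3/2)=38$. Its Newton iterates stay in this interval and converge quadratically. On this segment $c\le-2$, so
$$|\det\nabla^2\phi|=\tfrac12|1+c|\,p'(b)\ge19 .$$
The model orbit therefore converges to a nondegenerate critical point $z^*$.

*Step 4: the choice of $\epsilon$.* Call a bound *moderate* if its logarithm is at most a fixed polynomial in the input size. Use the matrix $V$ of section 2, completed by coordinate vectors. All the data are then rational and of polynomial length.

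The points of the model orbit and the inverse Hessians there have moderate norms. Before the $b$-axis is reached this follows from Cramer's rule, since the coordinates lie in a fixed finite set of rationals. Afterward it follows from the determinant bound.

The scaled system (2.3) is built from polynomials of bounded degree with moderate coefficients and from $\rho_i^{\pm1}$ and $(\rho_1+\rho_i)^{-1}$. Hence there is a moderate $L$ such that, within distance $1/L$ of the model orbit and for $|\epsilon|\le1/L$, the map $F_\epsilon$ is defined and its first two derivatives in $(\epsilon,z,v)$ are bounded by $L$. By the chain rule, the same holds for any polynomial number of consecutive steps, with a larger moderate $L$.

For $y=V\iota(\xi^0)$, take the rational starting point
$$x_i^{(0)}=\frac{(4-\epsilon^2\|y_i\|^2,\ 4\epsilon y_i)}{4+\epsilon^2\|y_i\|^2}.$$
Let $d_k$ be the distance in the chart between the true and model orbits at time $2Tk$. After enlarging $L$, we have $d_0\le L\epsilon$. Before the accepting period, (5.3) gives
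$$d_{k+1}\le L(d_k^2+\epsilon).$$
For $\epsilon\le1/(4L^2)$, induction yields $d_k\le2L\epsilon$, however long the computation lasts. The errors at intermediate times are also moderate multiples of $\epsilon$.

Suppose that the first bit is never $1$. For a suitable moderate $1/\epsilon$, the true orbit stays in a compact set on which $F_\epsilon$ is defined and reverses the sign of $a$. Its residual is bounded away from zero, as in Theorem 4.4.

Suppose instead that the first bit becomes $1$. Since $DF_0(z^*,0)=0$, there is a ball about $(z^*,0)$ that $F_\epsilon$ contracts into itself for small $\epsilon$. The reciprocals of its radius and of the threshold for $\epsilon$ are moderate, and depend only on the one-step bounds. The model orbit enters the concentric ball of half the radius within polynomially many steps of the start of the accepting period. For a suitable moderate $1/\epsilon$, the true orbit thus enters the ball and converges to a fixed point. This point is a solution with invertible Hessian, so the convergence is at least quadratic [15, Theorem 3.3].

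A single choice $\epsilon=2^{-s^{O(1)}}$, where $s$ is the input size, serves in both cases. The matrix $A_\epsilon$ and the point $x^{(0)}$ are computable in polynomial time. Finally, clear denominators and add a multiple of $I$. For $m>4$, append blocks of size one. □

## 6. Concluding remarks

The local theory of the RQI carries over to the MEP, but its global theory does not. Almost everywhere convergence fails on an open set of matrices for every partition with $2\le m<n$. Three large blocks suffice to approximate arbitrary smooth dynamics. With four blocks, no polynomial-time test can predict convergence unless $\mathrm P=\mathrm{PSPACE}$.

These results concern the exact iteration without safeguards. They do not apply to the line search and trust-region versions discussed in [15, section 3.4]. Our open sets of matrices may be small, so they do not conflict with the experiments reported there. We have not determined whether universality already holds for two blocks, or whether hardness holds for two or three.

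## REFERENCES

[1] P.-A. Absil, R. Mahony, and R. Sepulchre, *Optimization Algorithms on Matrix Manifolds*, Princeton University Press, Princeton, NJ, 2008.

[2] S. Batterson and J. Smillie, *The dynamics of Rayleigh quotient iteration*, SIAM J. Numer. Anal., 26 (1989), pp. 624–636.

[3] S. Batterson and J. Smillie, *Rayleigh quotient iteration for nonsymmetric matrices*, Math. Comp., 55 (1990), pp. 169–178.

[4] M. A. A. Bortoloti, T. A. Fernandes, and O. P. Ferreira, *On the globalization of Riemannian Newton method*, arXiv:2008.06557, 2020.

[5] R. C. Bose and S. Chowla, *Theorems in the additive theory of numbers*, Comment. Math. Helv., 37 (1962/63), pp. 141–147.

[6] V. Chatziafratis, T. Roughgarden, and J. R. Wang, *On the computational power of online gradient descent*, in Proceedings of the Conference on Learning Theory, 2019.

[7] M. T. Chu and J. L. Watterson, *On a multivariate eigenvalue problem, Part I: Algebraic theory and a power method*, SIAM J. Sci. Comput., 14 (1993), pp. 1089–1106.

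[8] J. Fearnley and R. Savani, *The complexity of the simplex method*, in Proceedings of the ACM Symposium on Theory of Computing, 2015.

[9] M. Hurley and C. Martin, *Newton's algorithm and chaotic dynamical systems*, SIAM J. Math. Anal., 15 (1984), pp. 238–252.

[10] T. Lu, Y. Su, and Z. Bai, *2D eigenvalue problem III: Convergence analysis of the 2D Rayleigh quotient iteration*, arXiv:2303.05357, 2023.

[11] D. Nguyen, *Rayleigh quotient iteration, cubic convergence, and second covariant derivative*, arXiv:1908.00639, 2019.

[12] B. N. Parlett, *The Symmetric Eigenvalue Problem*, SIAM, Philadelphia, 1998.

[13] S. Smale, *On the efficiency of algorithms of analysis*, Bull. Amer. Math. Soc. (N.S.), 13 (1985), pp. 87–121.

[14] D. Turaev, *Maps close to identity and universal maps in the Newhouse domain*, Comm. Math. Phys., 335 (2015), pp. 1235–1277.

[15] L.-H. Zhang, *Riemannian Newton method for the multivariate eigenvalue problem*, SIAM J. Matrix Anal. Appl., 31 (2010), pp. 2972–2996.
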